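# The Computational Price of Gaussian Confidence for Heavy-Tailed U-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the mean of a kernel of order $m$ from independent samples, with failure probability $\delta$, assuming only finite variance. For the mean of a random vector, polynomial-time estimators match the error available on Gaussian data. We show that this remains true for kernels of order two and, under the planted clique conjecture, fails at every higher order. More precisely, we give a class of multilinear kernels, whose U-statistics have standard deviation about $\sigma$, on which the optimal error is $\sigma\ln^{1/2}(1/\delta)$ and the optimal polynomial-time error is $\sigma\ln^{m/4}(1/\delta)$, up to arbitrarily small changes in the exponents. The lower bound covers all polynomial-time algorithms and uses no corrupted samples. It also applies to estimating $\sum_j\mu_j^3$ from i.i.d. vectors with mean $\mu$. The matching upper bound comes from a semidefinite estimator defined for every square-integrable kernel, and improves the $\sigma\ln^{m/2}(1/\delta)$ guarantee of median of means. The reduction rests on a rare event that can be simulated without knowing the clique.

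## 1 Introduction

Many parameters in statistics and machine learning have the form $\theta=\mathbb E\,h(X_1,\dots,X_m)$ with independent arguments. Examples include kernel discrepancies, ranking and clustering risks, and polynomials of a mean vector. The classical estimator is the U-statistic, which averages $h$ over all tuples of observations. When only second moments are available, its confidence intervals grow polynomially in $1/\delta$.

For the mean of a vector, this defect can be repaired at no cost in rate [18], and in polynomial time [12]. It is natural to ask whether Gaussian confidence can always be computed efficiently when it is statistically attainable. Cherapanamjeri et al. [7] found evidence of an obstruction in covariance estimation, but that evidence concerns the median-of-means framework and does not cover arbitrary algorithms. We answer the question for U-statistics, where the answer changes between orders two and three.

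### 1.1 Gaussian Error Guarantees for U-Statistics

**Order Two.** Write $k=\lceil\ln(1/\delta)\rceil$, and suppose that $h-\theta$ has mean zero in each argument. The U-statistic on $n$ samples converges, after rescaling, to a Gaussian chaos. By the Hanson–Wright inequality, this limit corresponds to an error of order
$$\big(\sqrt k\,\|h-\theta\|_2+k\,\|h-\theta\|_{\rm op}\big)/n .$$
The largest power of $k$ multiplies only the operator norm.

**Higher Orders.** Let $h$ be multilinear on $(\mathbb R^d)^m$, with $d\le k$. The U-statistic is then $h$ evaluated at the $m$ sample means. On Gaussian data, each whitened sample mean has error $O(\sqrt{k/n})$ with probability $1-\delta$. A component of order $c$ therefore contributes $(k/n)^{c/2}$ times its injective norm, in agreement with the two-sided estimates of Latała [16]. We ask whether an estimator can match this bound on every distribution with finite covariance.

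### 1.2 Related Work

**Table 1.** Error for multilinear kernels of order $m\ge3$ in dimension $d=k$. The second column shows the top-order term. The third evaluates it on the class $\mathcal G$ of Section 4.2, with $\sigma=(d/n)^{m/2}$ and powers of $\ln d$ suppressed. The bound quoted from [14] is for completely degenerate kernels.

| Method | Error divided by $(k/n)^{m/2}$ | Error on $\mathcal G$ | Time |
|---|---|---|---|
| U-statistic, Gaussian data only | injective norm | $\sigma k^{1/2}$ | polynomial |
| Median of means [14] | $L^2$ norm | $\sigma k^{m/2}$ | polynomial |
| Theorem 1, exhaustive search | injective norm | $\sigma k^{1/2}$ | exponential |
| Theorem 1, semidefinite | sum-of-squares norm | $\sigma k^{m/4}$ | polynomial |
| Theorem 2, any estimator | – | more than $\sigma k^{m/4-\eta}$ | polynomial |

**U-Statistics.** Exponential inequalities for the ordinary U-statistic require higher moments [1, 10]. Blanchard and Fermanian [3] treat the squared norm of a mean for Gaussian or bounded data. Under finite variance, the closest work is that of Joly and Lugosi [14], who take the median of an array of block averages. We use the same array and aggregate it differently. Minsker and Wei [19] robustify nondegenerate operator-valued U-statistics.

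**Robust Estimation.** Our upper bound builds on three ideas: resilience to deletions [22], sum-of-squares certificates for robust estimation [15], and the use of a robust estimator on block means to obtain high confidence [8].

**Computational Lower Bounds.** Berthet and Rigollet [2] used planted clique to prove hardness of a statistical task. Brennan and Bresler [4] obtained hardness for contaminated data from variants of that conjecture, using imbalanced mixtures. Our kernel is the parity tensor of Frieze and Kannan [9] and Brubaker and Vempala [5], who connected its injective norm to planted clique. Hardness of computing that norm does not itself make estimation hard, since the U-statistic attains it on Gaussian data without computing it. Chen and Cherapanamjeri [6] show that unknown directions of small variance obstruct heavy-tailed mean estimation in Mahalanobis norm. Such directions also drive our construction.

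### 1.3 Contributions

**Hardness of High Confidence.** Under the planted clique conjecture, every polynomial-time estimator of order $m\ge3$ loses a factor $k^{(m-2)/4-\eta}$ against the Gaussian error, for every $\eta>0$. We know of no earlier hardness result of this kind for a scalar parameter and uncorrupted i.i.d. data.

**A Matching Estimator.** We give a polynomial-time estimator for every square-integrable kernel. It attains the Gaussian error at order two, and matches the lower bound on $\mathcal G$ at all higher orders. Its exponential-time version attains the Gaussian error on $\mathcal G$, so the loss is computational.

**Functionals of the Mean.** The two sides of the threshold already appear for the fixed functionals $\sum_j\mu_j^2$ and $\sum_j\mu_j^3$.

## 2 Notation and Organization

The order $m\ge2$ is fixed. The symbols $\lesssim$, $\gtrsim$ and $C$ involve constants depending only on $m$, unless stated otherwise. We write $x\circ y$ for the entrywise product of arrays. A *flattening* of a tensor is the operator obtained by dividing its arguments into two groups. For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares.

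Sections 3–6 state the problem and results, and Section 7 sketches the reduction. The appendices contain all proofs.

## 3 Background and Problem Formulation

Let $P_1,\dots,P_m$ be unknown distributions on Polish spaces, and let $h$ be a known measurable kernel. We observe $n$ independent points from each $P_l$ and estimate $\theta=\mathbb E\,h(X_1,\dots,X_m)$. A single i.i.d. sample is covered by splitting it into $m$ parts.

**Assumption 1 (Finite Variance).** $\mathbb E\,h(X_1,\dots,X_m)^2<\infty$.

The Hoeffding decomposition is $h=\theta+\sum_{\emptyset\ne A\subseteq[m]}h_A$, where $h_A$ depends only on $(x_l)_{l\in A}$ and has mean zero in each of these variables. We regard $h_A$ as a tensor in $\bigotimes_{l\in A}L^2(P_l)$. For any such tensor $g$, define
$$\|g\|_{\rm inj}=\sup_{\|u_l\|\le1}\langle g,\otimes_lu_l\rangle,\qquad 
\|g\|_{\rm sos}=\inf\Big\{\rho\ge0:\ \langle g,\otimes_lu_l\rangle^2\preceq\rho^2\prod_l\|u_l\|^2\Big\}.$$
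The last relation must hold whenever the $u_l$ are restricted to finite-dimensional subspaces. We have $\|g\|_{\rm inj}\le\|g\|_{\rm sos}\le\|g\|_2$, and the first two agree at orders one and two (Lemma 1).

Let $s_{l,1}\ge s_{l,2}\ge\cdots$ be the singular values of the flattening that separates argument $l$ from the rest, and put $\tau_k(g)=\max_l(\sum_{j>k}s_{l,j}^2)^{1/2}$. Our error bounds are
$$\Delta_\star=\sum_{A\neq\emptyset}\Big(\frac kn\Big)^{|A|/2}\Big(\|h_A\|_\star+\frac{\tau_k(h_A)}{\sqrt k}\Big),\qquad\star\in\{{\rm inj},{\rm sos}\}.$$
If $h$ is affine in each argument and each $P_l$ has covariance of rank at most $k$, then every $\tau_k(h_A)$ vanishes. In that case $\Delta_{\rm inj}$ is the Gaussian bound of Section 1.1.

The computational lower bounds use the following standard conjecture.

**Assumption 2 (Planted Clique).** Fix any $\gamma\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes, with error probability tending to zero, the random graph $G(M,1/2)$ from the same graph with a clique planted on $\lfloor M^{1/2-\gamma}\rfloor$ uniformly chosen vertices.

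## 4 Results

The estimator uses one of two families of weight arrays indexed by $[N]^m$.

The family $\mathcal C_{\rm inj}$ consists of the indicators of *boxes* $I_1\times\dots\times I_m$.

For the second family, introduce variables $a_{l,i}$ for $l\in[m]$ and $i\in[N]$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2m$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}q^2\ge0,\qquad\tilde{\mathbb E}[(a_{l,i}^2-a_{l,i})q]=0$$
whenever the degrees permit. The family $\mathcal C_{\rm sos}$ consists of the arrays $x_{i_1,\dots,i_m}=\tilde{\mathbb E}\prod_la_{l,i_l}$. It contains $\mathcal C_{\rm inj}$.

**Algorithm 1 (Min-Max of Block Means).** *Input:* the samples, an integer $k\ge1$, and $\star\in\{{\rm inj},{\rm sos}\}$.

1. Set $N=64mk$ and $b=\lfloor n/N\rfloor$. Form $N$ disjoint blocks of size $b$ from each sample.
2. For $i\in[N]^m$, let $H_i$ be the average of $h$ over the $b^m$ tuples from blocks $i_1,\dots,i_m$.
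3. Let $\mathcal K=\{x\in\mathcal C_\star:\sum_ix_i\ge\frac34N^m\}$.
4. Output
$$\hat\theta_\star=\min_{x\in\mathcal K}\max_{y\in\mathcal K}\frac{\sum_ix_iy_iH_i}{\sum_ix_iy_i}.$$

### 4.1 Square-Integrable Kernels

**Theorem 1 (Upper Bounds).** Let Assumption 1 hold, with $k\ge\ln(1/\delta)$ and $n\ge64mk$. For either choice of $\star$, with probability at least $1-\delta$,
$$|\hat\theta_\star-\theta|\lesssim\Delta_\star .$$
This remains true if an adversary replaces $k$ sample points. The estimate $\hat\theta_{\rm sos}$ can be computed to accuracy $2^{-s}$ in time polynomial in $n$, $s$ and the bit length of the kernel values.

**Comparison to Prior Works.** If $h_A=0$ for all $|A|<q$, Joly and Lugosi [14, Theorem 1] obtain error $C\sqrt{\operatorname{Var}h}\,(k/n)^{q/2}$. Up to constants, $\Delta_{\rm sos}$ is never larger, and Table 1 shows that it can be polynomially smaller. For $m=2$,
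$$\Delta_{\rm sos}\le\big(\|h_{\{1\}}\|_2+\|h_{\{2\}}\|_2\big)\sqrt{\frac kn}+\frac{\sqrt k\,\|h_{\{1,2\}}\|_2+k\,\|h_{\{1,2\}}\|_{\rm op}}n .$$
Thus the Gaussian error is attainable in polynomial time at order two, in any dimension.

### 4.2 Beyond Order Two

Let $k=k(d)$ and $n=n(d)$ be integers computable in time polynomial in $d$, with $k\ge d$ and $64mk\le n\le d^{O(1)}$. Put $\varepsilon=k/n$.

Let $\mathcal G$ be the class of instances in which $h$ is a multilinear form on $(\mathbb R^d)^m$ with coefficient tensor $T\in\{\pm1\}^{d\times\dots\times d}$, each $P_l$ has finite covariance, and
$$\Delta_{\rm inj}\le\varepsilon^{m/2}d^{1/2}(\ln d)^{m+1},\qquad\Delta_{\rm sos}\le\varepsilon^{m/2}d^{m/4}(\ln d)^{m+1}.\tag{1}$$
An estimator receives $T$ and the samples. It *has radius $t$ on $\mathcal G$* if, for all large $d$ and every instance in $\mathcal G$, its error is at most $t$ with probability at least $1-e^{-k}$.

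**Theorem 2 (Computational Lower Bound).** Let $m\ge3$ and $\eta>0$. Under Assumption 2, no randomized polynomial-time estimator has radius $\varepsilon^{m/2}d^{m/4-\eta}$ on $\mathcal G$. This holds even for distributions with independent coordinates, each taking two rational values.

**Corollary 1 (The Two Optimal Rates).** The smallest radius on $\mathcal G$ is $\varepsilon^{m/2}d^{1/2}$, up to powers of $\ln d$. Under Assumption 2, the infimum of the exponents $\alpha$ for which radius $\varepsilon^{m/2}d^\alpha$ is attainable in polynomial time is $m/4$.

**Remark.** The estimator knows both bounds in (1). The difficulty therefore does not come from adapting to an unknown error level.

## 5 Applications to Functionals of a Heavy-Tailed Mean

### 5.1 Polynomial Functionals

Suppose we observe $n$ i.i.d. vectors in $\mathbb R^D$ with unknown mean $\mu$ and covariance $\Sigma$. For a polynomial $f$ of degree $m$, put
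$$\Gamma_\star=\sum_{c=1}^m(k/n)^{c/2}\,\big\|\nabla^cf(\mu)[\Sigma^{1/2}\cdot,\dots,\Sigma^{1/2}\cdot]\big\|_\star .$$
If $\operatorname{rank}\Sigma\le k$ and the data are Gaussian, the plug-in estimator has error $O(\Gamma_{\rm inj})$ with probability $1-e^{-k}$.

**Corollary 2 (Polynomial Functionals).** Suppose $\operatorname{rank}\Sigma\le k$ and $n\ge64m^2k$. With probability at least $1-e^{-k}$, one can estimate $f(\mu)$ to error $O(\Gamma_{\rm inj})$ by exhaustive search, and to error $O(\Gamma_{\rm sos})$ in polynomial time.

### 5.2 Power Sums

For $\sum_j\mu_j^2$, the two bounds of Corollary 2 coincide. For the next power sum, no efficient estimator attains the first.

**Corollary 3 (Third Power Sum).** Let $f(\mu)=\sum_j\mu_j^3$ and $\eta>0$. Under Assumption 2, no randomized polynomial-time estimator achieves error $k^{1/4-\eta}\,\Gamma_{\rm inj}$ with probability $1-e^{-k}$ for all large $k$, all $n\ge576k$ and all distributions with $\operatorname{rank}\Sigma\le k$.

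## 6 Norms of Weighted Parity Tensors

To place the hard instances in $\mathcal G$, we must control every Hoeffding component. These components are parity tensors multiplied entrywise by bounded weights.

**Theorem 3 (Weighted Parity Tensors).** Let $c\le m$, and let $V_1,\dots,V_c$ be disjoint sets of size at most $d$. Let $\xi_{ij}$ be independent uniform signs on unordered pairs of vertices. For a fixed array $g$ with entries in $[-1,1]$, put
$$S(i_1,\dots,i_c)=g(i_1,\dots,i_c)\prod_{s<t}\xi_{i_si_t},\qquad i_s\in V_s .$$
With probability $1-O(1/d)$,
$$\|S\|_{\rm inj}\lesssim d^{1/2}(\ln d)^c,\qquad\|S\|_{\rm sos}\lesssim d^{\max(c,2)/4}\ln d .$$

For $g\equiv1$, an injective bound of this form is due to [5, 9]. The certificate for odd $c$ follows Hopkins, Shi and Steurer [13].

## 7 Proof Sketch

We sketch Theorem 2, ignoring logarithms. Given a graph, let $T$ be its parity tensor. Feed the estimator centered sparse Bernoulli vectors from a fixed distribution $Q$ that does not depend on the graph. If the graph is random, then $(T,Q)$ belongs to $\mathcal G$ and has $\theta=0$. The output must be small.

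Now suppose the graph contains a clique $K$ of size $\kappa$. Define $P$ by making the Bernoulli coordinates in $K$ polynomially less likely to equal one. These coordinates become almost constant, so the clique no longer inflates the norms of the Hoeffding components, and $(T,P)$ belongs to $\mathcal G$. Their means also move, which gives $|\theta|\approx(\varepsilon\kappa)^{m/2}$.

We cannot sample from $P$ without knowing $K$. However, a typical sample from $Q$ is at least $e^{-k/2}$ times as likely under $P$ as under $Q$. An estimator with failure probability $e^{-k}$ under $P$ must therefore report the value of $\theta$ under $P$ on most samples from $Q$. Its output is large, and detects the clique. Taking $\kappa$ just below $\sqrt d$ gives the exponent $m/4$.

## 8 Conclusion and Limitations

Under the planted clique conjecture, order two is the highest order at which Gaussian confidence is always attainable in polynomial time. On $\mathcal G$, we determine the exponent of the loss at every higher order.

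This exponent is sharp for the class, and we do not characterize each individual kernel. Over all multilinear kernels with $d\le k$, the worst ratio of efficient error to $\Delta_{\rm inj}$ lies between $d^{(m-2)/4-\eta}$ and $Cd^{(m-2)/2}$, by Theorem 2 and Lemma 1(i). We do not claim that the term involving $\tau_k$ is optimal for $m\ge3$. The lower bound also needs the covariance to be unknown: if it is known and $d\le k$, one can whiten the data and plug in the estimator of [12]. Finally, planted clique is solvable in quasi-polynomial time, so this reduction cannot give an exponential lower bound.

## A Preliminaries

We use the following standard facts. Maxima over $s$ range over sign vectors, and the $\zeta_j$ are independent uniform signs.

- **(F1)** *Symmetrization and contraction* [17]. For i.i.d. $Y_1,\dots,Y_N$ and a separable class of functions,
$$\mathbb E\sup_f\sum_j|f(Y_j)|\le N\sup_f\mathbb E|f(Y_1)|+2\,\mathbb E\sup_f\sum_j\zeta_jf(Y_j).$$
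- **(F2)** *Grothendieck's inequality* [24]. If $\|v_i\|,\|w_j\|\le1$, then $|\sum_{i,j}G_{ij}\langle v_i,w_j\rangle|\le2\max_s\sum_j|\sum_is_iG_{ij}|$.
- **(F3)** *Nesterov's inequality, in dual form* [20]. For positive semidefinite $G$, there is a diagonal matrix $D$ with $D-G$ positive semidefinite and $\operatorname{tr}D\le\frac\pi2\max_ss^\top Gs$.
- **(F4)** *Sign matrices* [24]. A matrix $\Xi$ of independent uniform signs, with at most $d$ rows and columns, satisfies $\mathbb E\|\Xi\|_{\rm op}^{2r}\le(Cd)^r$ for $1\le r\le d$.
- **(F5)** *Matrix Hoeffding* [23]. A sum of at most $d$ independent centered symmetric $D\times D$ matrices, each of norm at most $R$, has norm exceeding $t$ with probability at most $2D\exp(-t^2/(8dR^2))$.

**Lemma 1 (The Sum-of-Squares Norm).** Let $g,g'$ be tensors of order $c$.

(i) For every flattening $F$ of $g$, we have $\|g\|_{\rm inj}\le\|g\|_{\rm sos}\le\|F\|_{\rm op}\le\|g\|_2$. In dimension $d$, and for $c\ge2$, also $\|g\|_{\rm sos}\le d^{(c-2)/2}\|g\|_{\rm inj}$.

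(ii) Neither norm increases when an argument is composed with a contraction or fixed to a unit vector. Moreover, $\|g+g'\|_{\rm sos}^2\le2\|g\|_{\rm sos}^2+2\|g'\|_{\rm sos}^2$.

(iii) Suppose the form of $g$ is $\sum_jw_jU^\top F_jV$, where $w$ is the last argument and $U,V$ are the tensor products of two complementary groups of the other arguments. Define symmetric matrices
$$B_j[(\alpha,\beta'),(\alpha',\beta)]=F_j(\alpha,\beta)F_j(\alpha',\beta').$$
Then $\|B_j\|_{\rm op}=\|F_j\|_{\rm op}^2$ and $\|g\|_{\rm sos}^2\le\|\sum_jB_j\|_{\rm op}$.

*Proof.* Lagrange's identity gives $\langle v,w\rangle^2\preceq\|v\|^2\|w\|^2$. Hence
$$(U^\top FV)^2\preceq\|U\|^2\|FV\|^2\preceq\|F\|_{\rm op}^2\|U\|^2\|V\|^2,$$
which gives the chain in (i). Fixing the first argument to a unit vector leaves $d^{c-2}$ fibers, each of norm at most $\|g\|_{\rm inj}$. This bounds one flattening by $d^{(c-2)/2}\|g\|_{\rm inj}$.

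Part (ii) follows by substitution, using $\|Ou\|^2\preceq\|u\|^2$ for a contraction $O$, and $(p+q)^2\preceq2p^2+2q^2$.

For (iii), $B_j$ is a column permutation of $F_j\otimes F_j^\top$. Also,
$$\Big(\sum_jw_jU^\top F_jV\Big)^2\preceq\|w\|^2\sum_j(U^\top F_jV)^2=\|w\|^2(U\otimes V)^\top\Big(\sum_jB_j\Big)(U\otimes V).\qquad\square$$

The next lemma is a cut-norm sampling bound in the manner of [21].

**Lemma 2 (Sampling).** (i) For i.i.d. vectors $Z_1,\dots,Z_N$ in a separable Hilbert space,
$$\mathbb E\max_s\Big\|\sum_is_iZ_i\Big\|\le N\sup_{\|v\|\le1}\big(\mathbb E\langle Z_1,v\rangle^2\big)^{1/2}+2\big(N\,\mathbb E\|Z_1\|^2\big)^{1/2}.$$

(ii) For independent i.i.d. samples $(X_i)_{i\le N}$ and $(Y_j)_{j\le N}$, and a square-integrable kernel $r$,
$$\mathbb E\max_s\sum_j\Big|\sum_is_ir(X_i,Y_j)\Big|\le N^2\|r\|_{\rm op}+4N^{3/2}\|r\|_2 .$$

*Proof.* The maximum in (i) equals $\sup_{\|v\|\le1}\sum_i|\langle Z_i,v\rangle|$, so (F1) applies. For (ii), condition on the $X_i$ and apply (F1). The expectation is at most
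$$N\,\mathbb E\max_s\Big\|\sum_is_ir(X_i,\cdot)\Big\|_2+2\sum_i\mathbb E\Big|\sum_j\zeta_jr(X_i,Y_j)\Big|.$$
Bound the first term by (i). The second is at most $2N^{3/2}\|r\|_2$. $\square$

## B Analysis of the Min-Max Estimator

For an array $G$ on $[N]^m$, define the seminorm
$$\operatorname{disc}_\star(G)=N^{-m}\max_{x\in\mathcal C_\star}|\langle x,G\rangle|.$$

**Lemma 3 (Stability).** Suppose $H'$ agrees with $H$ on a box of size at least $\frac34N^m$. Then the output of Algorithm 1 on $H'$ is within $2\operatorname{disc}_\star(H-\theta)$ of $\theta$.

**Lemma 4 (Discrepancy Control).** For uncorrupted samples, $\mathbb E\operatorname{disc}_\star(H-\theta)\lesssim\Delta_\star$.

### B.1 Proof of Theorem 1

By Markov's inequality and Lemma 4, we have $\operatorname{disc}_\star(H-\theta)\le C\Delta_\star$ with probability at least $2/3$. Choose a compact subset $\mathcal E$ of this event with probability at least $1/2$.

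Let $J$ be the smallest number of blocks that must be changed to move the data into $\mathcal E$. It is a function of $mN$ independent blocks, and changing one block changes it by at most one. McDiarmid's inequality bounds each tail of $J-\mathbb EJ$ at distance $t$ by $e^{-2t^2/(mN)}$. Since $\mathbb P(J=0)\ge1/2$, it follows that $\mathbb EJ\le\sqrt{mN\ln2/2}$. Thus, with probability at least $1-e^{-k}$,
$$J\le\sqrt{2mNk}\le12mk .$$

The adversary affects at most $k$ more blocks, for a total of at most $N/4$. The observed array therefore agrees with an array from $\mathcal E$ on a box of size at least $\frac34N^m$. Lemma 3 gives the error bound.

For the running time, $\hat\theta_{\rm sos}$ is the root of
$$\phi(t)=\min_{x\in\mathcal K}\max_{y\in\mathcal K}\langle x\circ y,H-t\rangle .$$
The slopes of $\phi$ lie in $[-N^m,-N^m/2]$, by the denominator bound in Section B.2. Approximate evaluation of $\phi$ and bisection therefore suffice.

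Parametrize pseudo-expectations by their nonconstant multilinear moments. The feasible set is then a bounded spectrahedron of polynomial size. The moments of independent Bernoulli$(1-\frac1{8m})$ variables give a strictly feasible rational point, so the set contains a ball of radius $2^{-{\rm poly}(N)}$. The ellipsoid method [11] evaluates the inner maximum, and minimizes the resulting convex function of $x$, to any required number of bits in polynomial time. $\square$

### B.2 Proof of Lemma 3

A multilinear monomial $q$ of degree at most $m$ satisfies $\tilde{\mathbb E}q=\tilde{\mathbb E}q^2\ge0$ and $1-\tilde{\mathbb E}q=\tilde{\mathbb E}(1-q)^2\ge0$. Hence all weights lie in $[0,1]$. For $x,y\in\mathcal K$, this gives
$$\sum_ix_iy_i\ge\sum_i(x_i+y_i-1)\ge N^m/2 .$$

Let $x^*\in\mathcal K$ be the indicator of the given box. For every $y\in\mathcal K$, we have $x^*\circ y\in\mathcal C_\star$. In the semidefinite case, this follows by substituting zero for the variables outside the box. Since $x^*\circ y$ is supported where $H'=H$, the weighted average for the pair $(x^*,y)$ is within $2\operatorname{disc}_\star(H-\theta)$ of $\theta$.

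Choosing $x=x^*$ bounds the min-max from above. The objective is symmetric in $x$ and $y$, so choosing $y=x^*$ bounds it from below. $\square$

### B.3 Proof of Lemma 4

Fix $A$ and put $c=|A|$. For $l\in A$, let $\Pi_l$ project onto the first $2k$ singular functions of $h_A$ in argument $l$, omitting those with singular value zero. These functions have mean zero. Telescoping gives
$$h_A=g+\sum_{l\in A}r_l,\qquad g=\Big(\prod_{l\in A}\Pi_l\Big)h_A,\qquad r_l=\Big(\prod_{l'\in A,\ l'<l}\Pi_{l'}\Big)(I-\Pi_l)h_A .$$
Each term has mean zero in every argument in $A$. The flattening of $r_l$ that separates argument $l$ satisfies
$$\|r_l\|_2\le\tau_k(h_A),\qquad\|r_l\|_{\rm op}\le s_{l,2k+1}\le\tau_k(h_A)/\sqrt k .\tag{2}$$

We denote block averages by a bar. The map $\varphi\mapsto b^{-1/2}\sum_{t\le b}\varphi(x_t)$ is an isometry on mean-zero functions. Block averaging therefore multiplies both norms in (2) by $b^{-c/2}$.

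**Bounding $\bar g$.** Let $\varphi_l$ list the retained singular functions, and identify $g$ with its coefficient tensor in these bases. Put $Z_{l,i}=b^{-1/2}\sum\varphi_l(x)$, where $x$ ranges over block $i$ of sample $l$. These vectors are centered, have identity covariance, and have dimension at most $2k\le N$. By Lemma 2(i),
$$R_l=\max_s\Big\|\sum_is_iZ_{l,i}\Big\|\quad\text{satisfies}\quad\mathbb ER_l\le3N .$$

Set $u_l=\sum_ia_{l,i}Z_{l,i}$ and $\Phi=\langle g,\otimes_{l\in A}u_l\rangle$. For the array $x$ of a pseudo-expectation, Cauchy–Schwarz gives
$$|\langle x,\bar g\rangle|\le b^{-c/2}\sum_{(i_l)_{l\notin A}}\Big|\tilde{\mathbb E}\Big[\Phi\prod_{l\notin A}a_{l,i_l}\Big]\Big|\le b^{-c/2}N^{m-c}(\tilde{\mathbb E}\Phi^2)^{1/2}.$$

If $x$ is a box, then $\tilde{\mathbb E}$ is evaluation at a Boolean point, where $|\Phi|\le\|h_A\|_{\rm inj}\prod_lR_l$.

In general, $\tilde{\mathbb E}\Phi^2\le\|h_A\|_{\rm sos}^2\,\tilde{\mathbb E}\prod_l\|u_l\|^2$. Apply (F3) to the Gram matrix $G_l$ of the $Z_{l,i}$, obtaining $D_l$. Modulo the relations $a^2=a$,
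$$\operatorname{tr}D_l-\|u_l\|^2=a_l^\top(D_l-G_l)a_l+\sum_i(D_l)_{ii}(1-a_{l,i})^2,$$
which is a sum of squares. We may thus replace the factors $\|u_l\|^2$ by $\frac\pi2R_l^2$, one at a time, without exceeding degree $2m$.

The $R_l$ are independent. In both cases we conclude that $\mathbb E\operatorname{disc}_\star(\bar g)\lesssim b^{-c/2}\|h_A\|_\star$.

**Bounding $\bar r_l$.** Write an array index as $(i,j)$, where $i$ is coordinate $l$ and $j\in[N]^{m-1}$ lists the others. Each weight $x_{ij}$ is the pseudo-expectation of a product of two monomials. It is therefore an inner product $\langle v_i,w_j\rangle$ of vectors of norm at most one.

Partition $[N]^{m-1}$ into the $N^{m-2}$ orbits of the shift $j\mapsto j+(1,\dots,1)$ modulo $N$. The $N$ tuples in an orbit use disjoint blocks, so they are i.i.d. Apply (F2) and Lemma 2(ii) to each orbit, and use (2). This gives
$$\mathbb E\operatorname{disc}_\star(\bar r_l)\le2b^{-c/2}\,\tau_k(h_A)\big(k^{-1/2}+4N^{-1/2}\big).$$

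Summing over $A$ and $l$, and using $b\ge n/(128mk)$, proves the lemma. $\square$

## C Analysis of the Reduction

Decreasing $\eta$ only strengthens Theorem 2, so take $\eta\in(0,1)$ rational. Put $\gamma=\eta/m$. Given a graph on $M$ vertices, let $d=\lfloor M/m\rfloor$ and $\kappa=\lfloor M^{1/2-\gamma}\rfloor$. Throughout, $M$ is sufficiently large.

Fix disjoint vertex sets $V_1,\dots,V_m$ of size $d$. Let $\xi_{ij}=1$ for edges and $\xi_{ij}=-1$ for non-edges, and define
$$T(i_1,\dots,i_m)=\prod_{s<t}\xi_{i_si_t},\qquad i_s\in V_s .$$
Choose a power $p$ of $1/4$ with
$$\frac{\varepsilon}{16\kappa\ln^2d}\le p\le\frac{\varepsilon}{\kappa\ln^2d}.$$

Let $Q_l$ be the law of the vector with coordinates $(Y_i-p)/\sqrt p$, for $i\in V_l$, where the $Y_i$ are independent Bernoulli$(p)$ variables. These coordinates are rational and can be sampled exactly in polynomial time.

In the planted case, let $K$ be the clique and $K_l=K\cap V_l$. Define $P_l$ by the same formula, except that $Y_i$ is Bernoulli$(\lambda p)$ for $i\in K_l$, where $\lambda=d^{-m}$. The distributions $P_l$ are used only in the analysis.

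**Lemma 5 (Norm Control).** In the null case, with probability $1-o(1)$, the instance $(T,Q)$ belongs to $\mathcal G$ and has $\theta=0$. In the planted case, with probability $1-o(1)$, the instance $(T,P)$ belongs to $\mathcal G$ and has
$$|\theta|\gtrsim\varepsilon^{m/2}d^{m/4-\eta/2}(\ln d)^{-m}.$$

**Lemma 6 (Change of Measure).** Fix the graph and $K$. For every event $E$ determined by the samples and the estimator's internal randomness,
$$\mathbb P_Q(E)\le e^{k/2}\,\mathbb P_P(E)+\frac{2m}{\ln d}.$$

### C.1 Proof of Theorem 2

Suppose a polynomial-time estimator has radius $t=\varepsilon^{m/2}d^{m/4-\eta}$. Given a graph, construct $T$, draw $n$ points from each $Q_l$, and run the estimator. Declare that a clique is present if $|\hat\theta|>t$. This takes polynomial time.

In the null case, Lemma 5 shows that the test errs with probability at most $e^{-k}+o(1)$.

In the planted case, fix a graph and clique satisfying Lemma 5, and let $\theta$ be the parameter of $(T,P)$. Then $|\theta|>2t$. The event $|\hat\theta-\theta|>t$ has probability at most $e^{-k}$ under $P$. By Lemma 6, its probability under $Q$ is at most $e^{-k/2}+2m/\ln d=o(1)$. Outside this event, $|\hat\theta|>t$.

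Both error probabilities tend to zero, contradicting Assumption 2. $\square$

### C.2 Proof of Lemma 5

The standardized coordinates are orthonormal in $L^2(P_l)$, and likewise in $L^2(Q_l)$. By Lemma 1(ii), we may compute the norms of $h_A$ from its coefficient tensor in these coordinates. All terms $\tau_k$ vanish because $k\ge d$.

**The Null Case.** Under $Q$, all means are zero. Hence $\theta=0$, and the only nonzero component has coefficient tensor $(1-p)^{m/2}T$. Theorem 3 gives (1).

**The Parameter in the Planted Case.** The size of $K_l$ is hypergeometric, with mean $(1+o(1))\kappa/m$. By Chebyshev's inequality, all $|K_l|\ge\kappa/(2m)$ with probability $1-o(1)$. Condition on such a set $K$.

The mean of $P_l$ is $\mu_l=-(1-\lambda)\sqrt p\,\mathbf 1_{K_l}$. Since $T=1$ on $K_1\times\dots\times K_m$,
$$|\theta|=\big((1-\lambda)\sqrt p\big)^m\prod_l|K_l|\gtrsim(p\kappa^2)^{m/2}\gtrsim\varepsilon^{m/2}d^{m/4-\eta/2}(\ln d)^{-m}.$$

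Now fix $A$ with $|A|=c\ge1$. The coefficient tensor of $h_A$ is obtained from $T$ by inserting $\mu_l$ for $l\notin A$, and scaling the remaining coordinates by their standard deviations. These are $\sqrt{1-p}$ outside $K$ and at most $\sqrt\lambda$ in $K$. We split the tensor into two parts.

**Entries That Meet the Clique.** We have $\|\mu_l\|_1\le\sqrt p\,\kappa\le\sqrt{\varepsilon d}$. Each entry with an index in $K$ therefore has magnitude at most $\sqrt\lambda\,(\varepsilon d)^{(m-c)/2}$. There are at most $d^c$ such entries. Their total Euclidean norm is at most $\varepsilon^{(m-c)/2}$.

**Entries That Avoid the Clique.** All signs inside $K$ equal one. The entry at a tuple $(i_s)_{s\in A}$ outside $K$ is therefore
$$\prod_{\substack{s<t\\ s,t\in A}}\xi_{i_si_t}\ \cdot\ (1-p)^{c/2}\prod_{l\notin A}\Big(-(1-\lambda)\sqrt p\sum_{j\in K_l}\prod_{s\in A}\xi_{ji_s}\Big).\tag{3}$$

Because $A$ is nonempty, each sum over $j$ consists of at most $\kappa$ independent uniform signs. By Hoeffding's inequality and a union bound, all these sums have magnitude at most $\sqrt\kappa\ln d$ with probability $1-o(1)$. Since $\sqrt{p\kappa}\,\ln d\le\sqrt\varepsilon$, the weight multiplying the first product in (3) then has magnitude at most $\varepsilon^{(m-c)/2}$.

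This weight depends only on the signs between $K$ and its complement. Condition on those signs. The signs outside $K$ remain independent and uniform, so Theorem 3 applies on the sets $V_s\setminus K$.

Combining the two parts by Lemma 1 gives
$$\|h_A\|_{\rm inj}\lesssim\varepsilon^{(m-c)/2}d^{1/2}(\ln d)^m,\qquad\|h_A\|_{\rm sos}\lesssim\varepsilon^{(m-c)/2}d^{m/4}\ln d .$$
Multiplying by $\varepsilon^{c/2}$ and summing over $A$ proves (1) for large $d$. $\square$

### C.3 Proof of Lemma 6

Let $W$ count the occurrences of $Y_i=1$ with $i\in K$, over all samples. Each occurrence contributes a factor $1/\lambda$ to the likelihood ratio of $Q$ to $P$. Every other coordinate contributes a factor of at most one. The ratio is therefore at most $d^{mW}$.

Under $Q$, we have $\mathbb EW\le np\kappa\le k/\ln^2d$. Markov's inequality gives
$$\mathbb P_Q\Big(W>\frac k{2m\ln d}\Big)\le\frac{2m}{\ln d}.$$
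On the complement of this event, the likelihood ratio is at most $e^{k/2}$. $\square$

### C.4 Proof of Corollary 1

Theorem 1 and (1) give both upper bounds. Theorem 2 gives the computational lower bound.

For the statistical lower bound, fix a tensor $T$ satisfying Theorem 3 with $c=m$ and $g\equiv1$. Let $u_1,\dots,u_{m-1}$ be coordinate vectors, and put $u_m=T(u_1,\dots,u_{m-1},\cdot)/\sqrt d$. All are unit vectors, and $T(u_1,\dots,u_m)=\sqrt d$.

Compare the distributions $P_l=\mathcal N(0,I)$ with $P_l'=\mathcal N(\sqrt{\varepsilon/m}\,u_l,I)$. Both instances belong to $\mathcal G$, by Lemma 1(ii). Their parameters differ by $(\varepsilon/m)^{m/2}\sqrt d$, and the Kullback–Leibler divergence between the full samples is $k/2$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-k/2}$. This exceeds $2e^{-k}$ for $k\ge3$. Every radius is thus at least half the difference between the parameters. $\square$

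## D Proof of Theorem 3

For $j\in V_c$, let $S_j$ be the weighted parity tensor on $V_1,\dots,V_{c-1}$ with weight $g(\cdot,j)$. Let $\xi_j$ denote the vector of signs at $j$, restricted to the relevant part. Then
$$S(x_1,\dots,x_{c-1},e_j)=S_j(x_1\circ\xi_j,\dots,x_{c-1}\circ\xi_j).\tag{4}$$

### D.1 The Injective Norm

**Claim.** Fix $\beta\ge1$ and integers $1\le\nu_1\le\dots\le\nu_c$. With probability at least $1-d^{-\beta}$,
$$\sum_{j\in U}S(x_1,\dots,x_{c-1},e_j)^2\le C_{c,\beta}(\ln d)^{c-1}\nu_1\cdots\nu_c\tag{5}$$
for all $x_l\in\{0,\pm1\}^{V_l}$ with $\nu_l$ nonzero entries and all $U\subseteq V_c$ of size $\nu_c$.

We use induction on $c$. For $c=1$, the claim follows from $|g|\le1$.

For $c>1$, apply the induction hypothesis with $\beta+2$ to every $S_j$. The conclusions hold together with probability at least $1-d^{-\beta-1}$. This event depends only on signs among $V_1,\dots,V_{c-1}$. Condition on signs for which it holds.

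Fix $x_1,\dots,x_{c-1}$, and call the quantity in (4) $Z_j$. The $Z_j$ are now independent. Given also the signs from $j$ to $V_1,\dots,V_{c-2}$, the variable $Z_j$ is a Rademacher sum indexed by the support of $x_{c-1}$. By the induction hypothesis, its squared coefficients sum to at most
$$v=C_{c-1,\beta+2}(\ln d)^{c-2}\nu_1\cdots\nu_{c-1}.$$
Hence $\mathbb Ee^{tZ_j}\le e^{t^2v/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/(2v))$ gives $\mathbb Ee^{Z_j^2/(4v)}\le\sqrt2$. Therefore,
$$\mathbb P\Big(\sum_{j\in U}Z_j^2>4vt\Big)\le2^{\nu_c/2}e^{-t}.$$
There are at most $(2d)^{c\nu_c}$ choices of $x_1,\dots,x_{c-1},U$. Take $t$ to be a sufficiently large multiple of $\nu_c\ln d$. A union bound proves the claim.

Now apply the claim with $\beta=c+1$ to each of the at most $d^c$ lists of support sizes, ordering the parts by size each time. By (5) and Cauchy–Schwarz, with probability at least $1-1/d$,
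$$|S(x_1,\dots,x_c)|\lesssim\sqrt d\,(\ln d)^{(c-1)/2}\prod_l\|x_l\|\qquad\text{for all }x_l\in\{0,\pm1\}^{V_l}.$$

Let $u$ be a unit vector with sorted magnitudes $u_1^*\ge u_2^*\ge\cdots$, extended by zeros. Write $u=\sum_j(u_j^*-u_{j+1}^*)x^{(j)}$, where $x^{(j)}$ records the signs of the $j$ largest entries. Then
$$\sum_j(u_j^*-u_{j+1}^*)\|x^{(j)}\|\le\sum_ju_j^*\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\ln d}.$$
Expanding every argument in this way proves the injective bound.

### D.2 The Sum-of-Squares Norm

For $c=1$, the norm is at most $\sqrt d$.

**Even Order.** Let $c=2q$, and let $F$ be the flattening that separates the first $q$ arguments from the last $q$. Let $\Xi_s$ be the sign matrix between $V_s$ and $V_{q+s}$, and condition on all other signs. Then $F$ is the entrywise product of $\Xi_1\otimes\dots\otimes\Xi_q$ with a fixed matrix whose entries lie in $[-1,1]$.

Every monomial in uniform signs has expectation zero or one. Expanding the trace and applying (F4) therefore gives
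$$\mathbb E\operatorname{tr}(FF^\top)^r\le\prod_{s=1}^q\mathbb E\operatorname{tr}(\Xi_s\Xi_s^\top)^r\le\big(d(Cd)^r\big)^q .$$
With $r=\lceil\ln d\rceil$, Markov's inequality yields
$$\mathbb P\big(\|F\|_{\rm op}>Cd^{q/2}\big)\le d^{-2}.\tag{6}$$
Lemma 1(i) completes this case.

**Odd Order.** Let $c=2q+1\ge3$, and let $F_j$ be the corresponding flattening of the slice $S(\cdot,j)$. By (4), it differs from the flattening of $S_j$ only by signs on rows and columns. Thus (6) gives $\max_j\|F_j\|_{\rm op}\le Cd^{q/2}$ with probability at least $1-1/d$. This event depends only on signs among the first $2q$ parts. Condition on signs for which it holds.

The matrices $B_j$ of Lemma 1(iii) are now independent and have norm at most $Cd^q$. The product $F_j(\alpha,\beta)F_j(\alpha',\beta')$ has mean zero unless $\alpha=\alpha'$ and $\beta=\beta'$, since otherwise some sign at $j$ occurs exactly once. Hence $\mathbb EB_j$ is diagonal, with entries in $[0,1]$.

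By (F5), with probability at least $1-1/d$,
$$\Big\|\sum_jB_j\Big\|_{\rm op}\lesssim d+d^q\sqrt{d\ln d}\lesssim d^{c/2}\sqrt{\ln d}.$$
Lemma 1(iii) completes the proof. $\square$

## E Applications to Functionals of a Heavy-Tailed Mean

### E.1 Proof of Corollary 2

Let $h$ be the symmetric function, affine in each of its $m$ arguments, with $h(x,\dots,x)=f(x)$. Then $\mathbb Eh=f(\mu)$. For $|A|=c$, Taylor expansion gives
$$h_A=\frac{(m-c)!}{m!}\,\nabla^cf(\mu)\big[(x_l-\mu)_{l\in A}\big].$$
The terms $\tau_k$ vanish because $\operatorname{rank}\Sigma\le k$. Split the sample into $m$ parts and apply Theorem 1. $\square$

### E.2 Proof of Corollary 3

Take $m=3$, $k=3d$ and $n=576k$, and consider any instance $(T,P)$ in $\mathcal G$. Concatenate the three samples into $n$ i.i.d. vectors $z=(z_1,z_2,z_3)\in\mathbb R^{3d}$. We use the identity
$$(a+b+c)^3+(a-b-c)^3+(-a+b-c)^3+(-a-b+c)^3=24abc .$$
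Apply it to every triple $(i,j,l)$, with $a=T(i,j,l)z_{1,i}$, $b=z_{2,j}$ and $c=z_{3,l}$. This gives an efficiently computable linear map $L:\mathbb R^{3d}\to\mathbb R^{4d^3}$ with
$$f(Lz)=24\,T(z_1,z_2,z_3).$$

The vectors $Lz$ have covariance of rank at most $k$, and their mean $\mu$ satisfies $f(\mu)=24\theta$. The covariance of $z$ is block diagonal. Differentiating the last display therefore gives
$$\big\|\nabla^cf(\mu)[\Sigma^{1/2}\cdot,\dots,\Sigma^{1/2}\cdot]\big\|_{\rm inj}\le24\,c!\sum_{|A|=c}\|h_A\|_{\rm inj},$$
so $\Gamma_{\rm inj}\lesssim\Delta_{\rm inj}$.

By (1), an estimator as in Corollary 3 would have radius at most $C\varepsilon^{3/2}d^{3/4-\eta}(\ln d)^4$ on $\mathcal G$. This contradicts Theorem 2 with $\eta/2$ in place of $\eta$. $\square$
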